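# A Short Convergence Proof for Generalized Resolution Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posta, Ferland and Michelon proved that Resolution Search explores a finite solution set $\mathcal X$ in at most $|\mathcal X|$ iterations, under three conditions on its exploration subroutine. We give a shorter, self-contained proof for the same procedure under the same conditions. The proof uses no measure of progress. It compares two iterations directly and finds one predicate that separates them.

**Keywords.** Resolution Search, discrete optimization, nogood clauses, convergence.

## 1. Introduction and general concepts

Let $\mathcal X$ be a finite nonempty set, and let $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ take the value $+\infty$ on the infeasible solutions. The problem to be solved is

$$\min\{f(x):x\in\mathcal X\}.\tag{P}$$

Resolution Search was proposed by Chvátal [3] for 0-1 problems. Hanafi and Glover [5] extended it to mixed integer programs, and Boussier et al. [1, 2] used it to close open instances of the multidimensional knapsack problem. Posta, Ferland and Michelon [8] formulated it for arbitrary predicates. Their main result [8, Theorem 1] is that it solves (P) in at most $|\mathcal X|$ iterations.

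The difficulty is that the procedure discards information, so the set of solutions it currently excludes, called its *reach*, need not grow. The proof in [8] therefore introduces a subset, the *restricted reach*, which generalizes Chvátal's strength function. It shows that the region being searched avoids the reach. It then shows, for each kind of update, that the restricted reach loses no solution and gains at least one. Ginsberg's termination proof for dynamic backtracking [4] also rests on a monotone growth argument.

In this paper we dispense with both sets. The procedure keeps a stack of clauses, each with a marked predicate. Given two iterations, we look at the lowest stack position written between them. The last predicate marked there holds throughout the region explored by the first iteration, and fails throughout the region explored by the second. The regions are thus disjoint, and the bound follows. This argument takes one paragraph and treats both kinds of update together.

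The definitions and the procedure are those of [8]. Section 3 checks that the procedure is well defined and sound. Its ideas come from [8, Propositions 1–5], and we prove in full the part that is still needed. Our contribution is the counting argument of Section 4. Looking at the lowest position that changes is itself a familiar device, which underlies the lexicographic termination proofs for satisfiability solvers [6, 7].

### 1.1. Example

Take $\mathcal X=\{0,1\}^3$, with $(0,1,0)$ as the only feasible solution. Write $a,b,c$ for the conditions $x_1=1$, $x_2=1$, $x_3=1$. The Appendix follows a complete run on this instance.

### 1.2. Definitions

Let $\bar z$ be the value of the best known solution, or $+\infty$ if none is known. It never increases.

**Definition 1.** A **predicate** $\gamma$ is a function from $\mathcal X$ to $\{\text{true},\text{false}\}$, and $\bar\gamma$ is its negation. A **clause** $C$ is a set of predicates. Its **cover** $X(C)$ is the set of solutions satisfying all of them. The clause is **nogood** if $f(x)\ge\bar z$ for all $x\in X(C)$, and its cover is then said to be **explored**.

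A nogood clause stays nogood, and (P) is solved once $\mathcal X$ is explored.

**Definition 2.** A predicate is **markable** for a clause $U$ if it is not constant and does not belong to $U$. For $\gamma\in C$, put $C^\gamma=(C\setminus\{\gamma\})\cup\{\bar\gamma\}$. The clause $C$ **maintains the path-like structure** for $U$ if $X(U\cup C^\gamma)\ne\emptyset$ for every $\gamma\in C$ that is markable for $U$.

**Definition 3.** If exactly one predicate $\gamma$ satisfies $\bar\gamma\in A$ and $\gamma\in C$, the **resolvent** of the clauses $A$ and $C$ is
$$A\nabla C=(A\setminus\{\bar\gamma\})\cup(C\setminus\{\gamma\}).$$

**Remark 1.** A solution in $X(A\nabla C)$ lies in $X(C)$ if it satisfies $\gamma$, and in $X(A)$ otherwise. Hence the resolvent of two nogood clauses is nogood.

## 2. Outline of the Resolution Search procedure

Exploration is carried out by a subroutine *obstacle*. Given a clause $U$ with $X(U)\neq\emptyset$, it may improve the best known solution, and it returns a clause $S$ satisfying the three conditions of [8, Section 4]:

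- **(O1)** $S$ is nogood.
- **(O2)** $X(U\cup S)\ne\emptyset$.
- **(O3)** $S$ maintains the path-like structure for $U$.

The answer is otherwise arbitrary, and may depend on the whole history of the search.

The procedure keeps a stack $[C_1,\dots,C_m]$ of clauses, called the **family**, with a **mark** $\mu_i\in C_i$ in each. These determine the clauses
$$U_0=\emptyset,\qquad U_i=U_{i-1}\cup C_i^{\mu_i}\quad(1\le i\le m).$$

**Procedure** *ResolutionSearch*:

- **Step 0 - Initialization.** Set $m=0$.
- **Step 1 - Exploration.** Set $S=\mathit{obstacle}(U_m)$ and $R=S$.
- **Step 2 - Construction.**
  - **Step 2.1.** If some predicate of $S$ is markable for $U_m$, set $k=m+1$.
  - **Step 2.2.** Otherwise, for $i=m,\dots,1$ in this order, perform *pass $i$*: if $\bar\mu_i\in R$, replace $R$ by $R\nabla C_i$. Then take the least $k\geq 0$ such that no predicate of $R$ is markable for $U_k$. If $k=0$, stop.
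- **Step 3 - Update.** Choose any $\mu\in R$ that is markable for $U_{k-1}$. Replace the family by $[C_1,\dots,C_{k-1},R]$, set $\mu_k=\mu$ and $m=k$, and go to Step 1.

This is the procedure of [8, Section 5], with the updates of its two cases written as a single step. An **iteration** is one execution of Steps 1–3, or of Steps 1–2 if the procedure stops. We say that Step 3 **writes** $R$ at position $k$.

**Remark 2.** Adding the always-true predicate to $U$ affects neither its cover, nor markability, nor (O1)–(O3). In the proofs we therefore count it as a member of $U_0$, and hence of every $U_i$. A clause with a nonempty cover then has no markable predicate for $U_i$ exactly when it is contained in $U_i$.

## 3. Updating the family

Put
$$B_i=U_{i-1}\cup(C_i\setminus\{\mu_i\})\quad(1\le i\le m),\qquad B_{m+1}=U_m\cup S,$$
where $S$ is the answer received in the current iteration. Then $U_i=B_i\cup\{\bar\mu_i\}$ for $1\le i\le m$, and
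$$B_1\subseteq\dots\subseteq B_m\subseteq U_m\subseteq B_{m+1}.\tag{1}$$
The first proposition says that whatever is written at position $k$ is drawn from $B_k$.

**Proposition 1.** *An iteration that begins with $X(U_m)\neq\emptyset$ is well defined. Unless it stops, it enters Step 3 with $R\subseteq B_k$.*

PROOF. In Step 2.1 we have $R=S\subseteq B_{m+1}$, and a mark is available.

In Step 2.2 we start with $R=S\subseteq U_m$, by (O2) and Remark 2. Pass $i$ removes $\bar\mu_i$ if it is present, and adds only predicates of $B_i$. Thus $R$ stays inside $U_m$. Each resolvent exists, because a second complementary pair between $R$ and $C_i$ would lie in $U_m$, whose cover is nonempty. It follows that $k\le m$ exists and that $R\subseteq U_k$.

If $k\ge1$, the minimality of $k$ provides a mark for Step 3, and $R\subseteq B_k\cup\{\bar\mu_k\}$. If $\bar\mu_k$ belongs to the final $R$, then it was added by a pass $i\le k$, so it too lies in $B_i\subseteq B_k$. □

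The second proposition shows that the hypothesis of the first always holds.

**Proposition 2.** *Every iteration begins with $X(U_m)\ne\emptyset$ and produces a nogood clause $R$.*

PROOF. We show along the way, by induction on the iterations, that each $C_i$ is nogood and maintains the path-like structure for $U_{i-1}$. This is vacuous for the empty family.

Suppose that it holds when an iteration begins. If $m=0$, then $X(U_m)=\mathcal X$. Otherwise $U_m=U_{m-1}\cup C_m^{\mu_m}$ has a nonempty cover, since $\mu_m$ was chosen markable for $U_{m-1}$. So Proposition 1 applies, and $R$ is nogood by (O1) and Remark 1.

It remains to check that a clause $R$ written at position $k$ maintains the path-like structure for $U_{k-1}$. After Step 2.1 this is (O3). After Step 2.2 we have $R\subseteq B_k\subseteq U_{k-1}\cup C_k$. Any $\gamma\in R$ markable for $U_{k-1}$ therefore belongs to $C_k$, and
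$$X(U_{k-1}\cup R^\gamma)\supseteq X(U_{k-1}\cup C_k^\gamma)\ne\emptyset.\qquad\square$$

## 4. Convergence

**Theorem 1** (Posta, Ferland and Michelon [8])**.** *If $\mathcal X$ is finite and nonempty and* obstacle *satisfies (O1)–(O3), then for every choice of marks,* ResolutionSearch *stops after at most $|\mathcal X|$ iterations, with $\mathcal X$ completely explored.*

PROOF. Let $W_t$ be the clause $U_m\cup S$ of iteration $t$. Each cover $X(W_t)$ is nonempty by (O2), so the bound follows if these covers are pairwise disjoint.

Take two iterations $t<s$, and let $k$ be the lowest position written by iterations $t,\dots,s-1$. Each of these iterations leaves the positions below $k$ untouched and leaves position $k$ occupied. At Step 2 of iteration $t$ we have $k\le m+1$, so $B_k\subseteq W_t$ by (1). From then until iteration $s$, the set $B_k$ changes only when a clause $R$ is written at position $k$. In that event $R\subseteq B_k$ by Proposition 1, and $B_k$ is replaced by its subset $U_{k-1}\cup(R\setminus\{\mu\})$. Hence every clause written at position $k$ in this period is contained in $W_t$. The last one is still in place when iteration $s$ begins, so its mark $\mu$ satisfies
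$$\mu\in W_t\qquad\text{and}\qquad\bar\mu\in W_s .$$
Therefore $X(W_t)\cap X(W_s)=\emptyset$.

The procedure thus stops within $|\mathcal X|$ iterations. When it does, $R\subseteq U_0$, so $X(R)=\mathcal X$. Since $R$ is nogood by Proposition 2, $\mathcal X$ is explored. □

## 5. Recycling nogood clauses

The variant in [8, Section 6] stores some discarded clauses. It uses one of them in place of a call to *obstacle* when that clause passes the tests (O2) and (O3). A discarded clause is still nogood, so it also satisfies (O1). Our proof uses nothing else about $S$, and Theorem 1 therefore holds for this variant as well, even when the iterations that use a recycled clause are counted.

## Appendix

The table shows a run on the instance of Section 1.1. Marks are underlined, $*$ denotes a free coordinate, and the always-true predicate is omitted. The first four answers of *obstacle* cover only infeasible solutions. The fifth call finds the solution $(0,1,0)$.

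| $t$ | $U_m$ | $S$ | $R$ | $k$ | $X(W_t)$ |
|---|---|---|---|---|---|
| 1 | $\emptyset$ | $\{a,b\}$ | $\{a,\underline b\}$ | 1 | $(1,1,*)$ |
| 2 | $\{a,\bar b\}$ | $\{c\}$ | $\{\underline c\}$ | 2 | $(1,0,1)$ |
| 3 | $\{a,\bar b,\bar c\}$ | $\{\bar b\}$ | $\{\underline a\}$ | 1 | $(1,0,0)$ |
| 4 | $\{\bar a\}$ | $\{c\}$ | $\{\underline c\}$ | 2 | $(0,*,1)$ |
| 5 | $\{\bar a,\bar c\}$ | $\{\bar a,\bar c\}$ | $\emptyset$ | 0 | $(0,*,0)$ |

The clause $\{c\}$ is found at iteration 2, discarded at iteration 3, and found again at iteration 4. The covers of $W_2$ and $W_4$ are nevertheless disjoint. The lowest position written by iterations 2 and 3 is position 1, and the last mark placed there is $a$. As in the proof of Theorem 1, we have $a\in W_2$ and $\bar a\in W_4$.
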